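\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\title{The Price of Depth in Automated Markets for Events and Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Der}{\mathrm{Der}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\maketitle

\begin{abstract}
An automated market maker needs a subsidy to keep its bid-ask spreads narrow. For a given family of contracts, the least sufficient subsidy is proportional to the depth of the market. We call the constant of proportionality the \emph{price of depth}, and ask how it changes when the market maker also lists derivatives: calls, puts, and all other $1$-Lipschitz functions of its contracts. A derivative of this kind is never riskier than its underlying contract, so one might expect the subsidy to grow by at most a constant factor.

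We show that this is false and determine the true growth. For contracts spanned by $K$ securities, derivatives raise the price of depth by a factor of $O(\log^2 K)$, and for some security spaces a single payoff function raises it by $\Omega(\log^2 K)$. For the market on the location of a point on a sphere, the factor is $\Theta(\log K)$. In infinite dimension, linear contracts can be offered at positive depth with bounded loss, while calls on them cannot. The same proofs settle a question of Rakhlin, Sridharan, and Tewari in online learning: the best constant in the contraction inequality for sequential Rademacher complexity over $T$ rounds is $\Theta(\log T)$.
\end{abstract}

\newpage

\section{Introduction}

An \emph{automated market maker} buys and sells contingent securities at prices computed from past trades. It is most useful when counterparties are scarce. Suppose that the uncertain outcome is next season's rainfall in each of $K$ districts. A grower with fields in several districts may want to trade a weighted sum of these figures. Probably nobody wants the other side of exactly that sum, but a market maker will quote a price for it anyway. The grower would like the market to be \emph{deep}, so that her order hardly moves the price. The institution running the market would like its \emph{worst-case loss} to be small. These wishes conflict, because prices that move slowly are also slow to protect the institution from informed traders.

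Abernethy, Chen, and Vaughan~\cite{ACV} showed how to build a market maker for any $K$ bounded securities from a convex function on the convex hull of their payoffs. They bounded its loss from above by the range of this function, and from below by a multiple of the depth times the squared Euclidean diameter of the hull. Their work raises a question that comes before any question about algorithms. Which families of contracts can be offered with positive depth and bounded loss, and how large must the loss be?

The question is most pressing for \emph{derivatives}. What the grower really needs is insurance that pays when her weighted rainfall falls below a threshold, which is a put option on her basket. Options on all baskets can span an infinite-dimensional space even when $K$ is small. Still, there are good reasons to expect them to be cheap. They introduce no new source of uncertainty, and under every belief the variance of an option is at most that of its underlying contract. Moreover, suppose that random buy and sell orders arrive for a sequence of contracts fixed in advance. The classical contraction principle~\cite{LT} says that replacing each contract by a $1$-Lipschitz function of it cannot increase the expected worst-case payout.

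In this paper, we show that derivatives are not free, and we find their worst-case cost up to a constant factor. Write $\Lambda(\F)$ for the least loss per unit of depth at which a family $\F$ of contracts can be offered, and $\Der(\F)$ for the family of all $1$-Lipschitz functions of these contracts. Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) is that
\[
\sup_{\F \text{ spanned by } K \text{ securities}} \ \frac{\Lambda(\Der(\F))}{\Lambda(\F)} \;=\; \Theta(\log^2 K).
\]
The effect is already present in the sphere market of~\cite{ACV}. On the sphere in $\reals^K$ the ratio is $\Theta(\log K)$, and ordinary calls suffice for the lower bound (Theorem~\ref{thm:sphere}). For comparison, when every contract is a bet on an event, $\Lambda$ is within a constant factor of the Littlestone dimension (Theorem~\ref{thm:events}). The sphere shows that the usual real-valued version of this dimension does not even determine whether $\Lambda$ is finite.

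The classical argument fails because traders choose what to trade after seeing earlier trades. The same difficulty arises in online learning, where Rakhlin, Sridharan, and Tewari~\cite{RST} proved a sequential contraction inequality that loses a factor of order $\log^{3/2}T$ over $T$ rounds, and left open whether any loss is necessary. We show that the correct factor is $\Theta(\log T)$ (Theorem~\ref{thm:contraction}).

Our results concern the subsidy alone. The lower bounds hold whatever computation the market maker performs, and we do not claim that the matching cost functions can be evaluated efficiently.

\paragraph{Preliminaries and Related Work:}

A cost function based market maker records the vector $\q$ of shares that it has sold and charges $C(\q+\rb)-C(\q)$ for a further bundle $\rb$. The best known example is Hanson's logarithmic market scoring rule~\cite{Hanson}, whose loss is proportional to its depth times the logarithm of the number of outcomes. Chen and Pennock~\cite{CP} studied the conflict between liquidity and loss in complete markets. Infinite outcome spaces have been treated for interval bets~\cite{GCP,DWPR} and for general measurable events~\cite{CRV}. Hossain, Wang, and Yu~\cite{HWY} relate the running time of a market maker to VC dimension, and Moshrefi, Rana, and Viswanath~\cite{MRV} bound the loss of a market maker for parlays. Wang et al.~\cite{Wang} study options on baskets in an exchange that matches orders.

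Our starting point, Theorem~\ref{thm:dual} and Lemma~\ref{lem:width}, is a market version of Pisier's duality between uniform convexity and martingale inequalities~\cite{Pisier}. This duality was brought to online learning by Srebro, Sridharan, and Tewari~\cite{SST} and sharpened by Gatmiry, Schneider, and Jegelka~\cite{GSJ}. Our theorem on events is essentially its combination with the regret bound of Alon et al.~\cite{Alon}. We include short proofs of these statements, but the new results are those on derivatives and contraction.

The closest work on contraction is~\cite{RST} and that of Block, Dagan, and Rakhlin~\cite{BDR}, who remove the logarithmic factor under additional assumptions on the complexity of the class. We know of no earlier unbounded lower bound. Our upper bounds measure the links of a chaining argument by information, as do Asadi, Abbe, and Verd\'u~\cite{AAV}, and our codes play the role of the fractional covers of~\cite{Alon,BDR}. The idea of obtaining a cover from an online algorithm appears in Zhang~\cite{Zhang}.

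Throughout, $\KL$ denotes relative entropy in natural logarithms. We repeatedly use the Donsker--Varadhan inequality $\E_\mu Z\le \KL(\mu\|\nu)+\ln \E_\nu e^Z$. All constants hidden in asymptotic notation are absolute.

\section{The Price of Depth Over Arbitrary Security Spaces}

Let $\Out$ be a set of outcomes, and let $\F$ be a nonempty, uniformly bounded family of payoff functions $f:\Out\to\reals$, which we call \emph{contracts}. Either set may be infinite. The \emph{dimension} of $\F$ is that of its linear span, and $D=\sup_{f,o,o'}|f(o)-f(o')|$ is the largest range of a contract. A market state is a finitely supported vector $\q=(q_f)_{f\in\F}$, with payoff $\q(o)=\sum_f q_f f(o)$. The worst-case loss of a cost function $C$ is $\sup_{\q,o}\,(\q(o)-C(\q)+C(\mathbf 0))$.

\begin{definition}
A cost function has \emph{depth} $\beta$ if, for all $\q$, all $f\in\F$, and all $r\in\reals$, the bid-ask spread satisfies
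\[
C(\q+r\eb_f)+C(\q-r\eb_f)-2C(\q)\le r^2/\beta .
\]
The \emph{price of depth} $\Lambda(\F)\in[0,\infty]$ is the infimum of the worst-case loss over cost functions of depth $1$.
\end{definition}

Replacing $C(\q)$ by $\beta C(\q/\beta)$ shows that the least loss at depth $\beta$ is $\beta\Lambda(\F)$. When $\F$ consists of the bundles of $K$ securities with Euclidean norm at most $1$, this is the worst-case depth of~\cite{ACV}.

For a function $\phi:\reals\to\reals$, let $\phi\circ\F=\{\phi\circ f:f\in\F\}$. We define $\Der(\F)$ to be the union of these families over all $1$-Lipschitz $\phi$ with $\phi(0)=0$. Adding a constant to a contract changes nothing, so we regard all calls and puts as members of $\Der(\F)$.

\subsection{Constructing the Optimal Cost Function via Duality}

Let $\eps=(\eps_1,\dots,\eps_T)$ be independent fair coins with values $\pm1$. A quantity attached to round $t$ is \emph{predictable} if it is a function of $\eps_{<t}$. A \emph{revelation} consists of a length $T$, an outcome $o=o(\eps)$, and predictable contracts $f_t$. When coin $t$ is shown, the conditional expectation of $f_t(o)$ moves by $\eps_t\delta_t$, where
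\[
\delta_t=\E[\eps_t f_t(o)\mid \eps_{<t}].
\]
The subsidy is determined by how much movement of this kind is possible.\footnote{Proofs not given in the text are in the appendix.}

\begin{theorem}\label{thm:dual}
We have $\Lambda(\F)=\frac12\sup\E\sum_t\delta_t^2$, where the supremum is over revelations. If this is finite, it is attained by the cost function
\begin{equation}\label{eq:opt}
C(\q)=\sup_{\text{\rm revelations}}\ \E\Big[\q(o)+\frac12\sum_t\delta_t^2\Big],
\end{equation}
which is convex, depends on $\q$ only through its payoff, and never sells a bundle for less than the infimum of its payoff.
\end{theorem}

The proof of the lower bound uses only the bound on the spread. Thus the subsidy cannot be reduced by allowing arbitrage or by letting prices depend on the order of trades. A revelation with one coin gives $\Lambda(\F)\ge D^2/8$, which is the diameter bound of~\cite{ACV}.

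It is often easier to work with random order flow. A \emph{plan} consists of predictable contracts $f_t$ and predictable order sizes $a_t\in\reals$ with $\sum_t a_t^2\le1$ for every $\eps$. Its \emph{value} is the expected worst-case payout
\[
\E\sup_{o\in\Out}\sum_t a_t\eps_t f_t(o).
\]
Let $W(\F)$ be the supremum of the values of all plans.

\begin{lemma}\label{lem:width}
$\frac12 W(\F)^2\le\Lambda(\F)\le 3W(\F)^2$.
\end{lemma}

\subsection{Bounding the Price of Depth via Informed Trading}

We bound the value of a plan by asking how much an insider must communicate to make the payoffs predictable. Fix a plan and an outcome $o=o(\eps)$, and put $X_t=f_t(o)$ and $\psi(x)=\ln\cosh x$.

\begin{definition}
A \emph{code} operates as follows in each round $t$. A sender draws a symbol $y_t$ from a law $\mu_t$ that depends on all of $\eps$ and on $y_{<t}$. A receiver expects this symbol to follow a law $\nu_t$ that depends only on $\eps_{<t}$ and $y_{<t}$. The receiver then issues a forecast $x_t$ that depends only on $\eps_{<t}$ and $y_{\le t}$. The \emph{cost} of the code at resolution $\kappa>0$ is
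\[
\E\sum_t\Big[\KL(\mu_t\|\nu_t)+\psi\big(\kappa a_t(X_t-x_t)\big)\Big],
\]
and $\Psi(\kappa)$ is the infimum of this cost over all codes.
\end{definition}

A good forecast of a contract yields a good forecast of each of its derivatives. This is why the right-hand side below does not involve the functions $\phi_t$.

\begin{lemma}\label{lem:chain}
Let $\kappa_j=2^j\kappa_0$ for some $\kappa_0>0$. For any predictable $1$-Lipschitz functions $\phi_t$,
\[
\E\sum_t a_t\eps_t\phi_t(X_t)\le 6\sum_{j\in\mathbb Z}\frac{\Psi(\kappa_j)}{\kappa_j}.
\]
\end{lemma}

The next lemma supplies the codes. Part (c) is the important one. There the insider communicates by placing randomly signed orders, biased toward the truth, in the market for the underlying contracts, and the forecast is the market price. Her expected gain pays for both the information that she reveals and the error that remains. That gain is bounded because the loss of the market maker is.

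\begin{lemma}\label{lem:codes}
For every $\kappa>0$ the following hold.
\begin{enumerate}
\item[(a)] $\Psi(\kappa)\le\kappa^2D^2/2$.
\item[(b)] $\Psi(\kappa)\le\min\{T,\ln|\Out|\}$. If $\F$ has dimension $K$, then also $\Psi(\kappa)\le K\ln(1+2\kappa D)+1/2$.
\item[(c)] Suppose there are forecasts $x_t=x_t(\eps_{<t},y_{<t})$ such that $\sum_t a_ty_t(f_t(o)-x_t)\le B$ for all $\eps,y\in\{\pm1\}^T$ and all $o\in\Out$. Then $\Psi(\kappa)\le\kappa B$. If $0<\Lambda(\F)<\infty$, such forecasts exist with $B=\sqrt{2\Lambda(\F)}$.
\end{enumerate}
\end{lemma}

\subsubsection{Bounding the Price of Derivatives}

By part (c), each term of the sum in Lemma~\ref{lem:chain} is at most $\sqrt{2\Lambda(\F)}$. By parts (a) and (b), only logarithmically many terms matter. This gives the first half of our main result.

\begin{theorem}\label{thm:upper}
Let $\F$ have dimension $K$, and suppose that $m=\min\{K,\ln|\Out|\}$ is finite. Then
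\[
\Lambda(\Der(\F))\le O\big(\log^2(m+2)\big)\cdot\Lambda(\F).
\]
\end{theorem}

In particular, a single convex cost function can quote every Lipschitz derivative of every listed contract, without arbitrage and at the depth of the original market, for a subsidy that is larger by a factor of $O(\log^2K)$.

\subsubsection{Bounding the Price of Events}

Suppose now that every contract pays $0$ or $1$. The \emph{Littlestone dimension}~\cite{Littlestone} of $\F$ is the largest depth of a complete binary decision tree that asks about contracts in $\F$ and in which every sequence of answers is true of some outcome.

\begin{theorem}\label{thm:events}
A family of events of Littlestone dimension $d$ has $d/8\le\Lambda(\F)\le O(d)$. It can therefore be offered with positive depth and bounded loss if and only if $d$ is finite.
\end{theorem}

For example, bets on mutually exclusive events have a bounded price of depth however many there are. Bets on all subintervals of $[0,1]$ have an infinite one, so a bounded-loss market for them cannot keep its depth bounded away from zero.

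\subsection{An Example}

Consider the sphere market of~\cite{ACV} in $K$ dimensions. The outcome is a unit vector $\ub\in\reals^K$, and the family $\F_K$ contains the contract $\ub\mapsto\rb\cdot\ub$ for every $\|\rb\|\le1$. In any revelation, $|\delta_t|$ is at most the length of the $t$th increment of the martingale $\E[\ub\mid\eps_{\le t}]$. Hence $\E\sum_t\delta_t^2\le1$. Since $D=2$, we get $\Lambda(\F_K)=1/2$ in every dimension.

\begin{theorem}\label{thm:sphere}
For $K\ge2$ we have $\Lambda(\Der(\F_K))=\Theta(\log K)$. The calls $\ub\mapsto\max\{\rb\cdot\ub,0\}$ alone have a price of depth of at least $\lfloor\log_2K\rfloor/32$.
\end{theorem}

To see the lower bound, let $n$ be the largest power of two with $n\le K$, and take $\ub\in\{\pm1/\sqrt n\}^n$, padded with zeros. We reveal $\ub$ in $\log_2n$ stages. At the start of a stage, the coordinates are divided into blocks of size $m$, and the signs within each block are known up to a flip of the whole block. Pair up the blocks. For each pair in turn, let $\rb$ be the unit vector on the two blocks whose entries $\pm1/\sqrt{2m}$ follow the known patterns, and let the next coin decide whether the two flips agree. If they do, then $\rb\cdot\ub=\pm\sqrt{2m/n}$, and otherwise $\rb\cdot\ub=0$.

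The overall sign of $\ub$ is decided by one last coin, so until then both signs are equally likely. The expected payoff of the call on $\rb$ therefore moves to either $\frac12\sqrt{2m/n}$ or $0$, which gives $\delta_t^2=m/(8n)$. A stage has $n/(2m)$ pairs and so contributes $1/16$, and Theorem~\ref{thm:dual} gives the bound. Notice that the expected payoff of every underlying contract stays at zero until the last coin.

On the unit sphere of $\ell_2$, then, the linear contracts have a price of depth of $1/2$, while no market maker can offer calls on them with positive depth and bounded loss.

This also shows that Theorem~\ref{thm:events} does not extend to real payoffs in the expected way. The \emph{sequential fat-shattering dimension}~\cite{RST} at margin $\gamma$ is defined like the Littlestone dimension, using questions whose two answers are ``at least $s+\gamma$'' and ``at most $s-\gamma$.'' If both answers are possible for a call with strike $k$, the question is equivalent to one about the underlying contract with threshold $k+s$. Conversely, a call with strike $-1$ is the underlying contract plus a constant. The linear contracts and the calls with strikes in $[-1,1]$ thus have the same dimension at every margin, although only the former have a finite price of depth.

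\section{Matching the Upper Bound}

On the sphere, each trade profits from one scale at a time. To show that Theorem~\ref{thm:upper} is tight, we need a market in which a trade in a derivative profits from all scales at once, while on average a trade in an underlying contract profits from only a constant number of them.

\subsection{A Worst-Case Security Space via Scrambling}
\label{sec:construction}

The derivative that we use erases the signs of the digits of a payoff. For digits $\xi_j\in\{-1,0,1\}$, put
\[
\phi^*\Big(\sum_{j\ge1}8^{-j}\xi_j\Big)=\frac12\sum_{j\ge1}8^{-j}|\xi_j|.
\]
If two digit sequences first differ at position $j$, the arguments differ by at least $\frac57 8^{-j}$ and the values by at most $\frac47 8^{-j}$. So $\phi^*$ is well defined and $1$-Lipschitz, and we extend it to a $1$-Lipschitz function on $\reals$.

\begin{theorem}\label{thm:lower}
For every sufficiently large $K$ there is a finite family $\F$ of dimension at most $K$, on a finite outcome space, with
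\[
\Lambda(\phi^*\circ\F)\ge\Omega(\log^2K)\cdot\Lambda(\F)>0.
\]
\end{theorem}

The signs of the digits will come from the following error-correcting code.

\begin{lemma}\label{lem:ecc}
For every $n$ there is a map $\sigma:\{0,1\}^n\to\{\pm1\}^n$ such that $|\sigma(k)\cdot\sigma(k')|\le2\sqrt{\ell n}$ whenever $k\ne k'$ agree outside their first $\ell$ positions.
\end{lemma}

Fix an integer $J\ge1$. There are $P=J^2$ \emph{phases} $p\in\{1,\dots,P\}$ and $J$ \emph{levels} $j\in\{J+1,\dots,2J\}$. A \emph{cell} is a pair $(p,j)$. Put $n_j=64^j$. An outcome $o$ assigns an arbitrary string $b_{p,j}\in\{0,1\}^{n_j}$ to each cell, and its \emph{history} $h_p(o)$ is the list of its strings in phases before $p$.

The \emph{key} of the cell $(p,j)$ is the concatenation of the strings $b_{p',i}$ over all cells $(p',i)$ with
\begin{equation}\label{eq:key}
i<j\qquad\text{and}\qquad p<p'\le p+2^{j-i},
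\end{equation}
listed in order of increasing $i$. For each $g\ge0$, the strings with $i<j-g$ form an initial segment of the key, of length at most
\begin{equation}\label{eq:length}
\sum_{c>g}2^c\,64^{j-c}\le16^{-g}n_j.
\end{equation}
In particular the key has at most $n_j$ bits, and we pad it with zeros to that length.

A \emph{slot} at level $j$ is a pair $(m,c)\in\{1,\dots,n_j\}\times\{0,1\}$. Let $\z_{p,j}(o)$ be the vector indexed by these slots whose $(m,c)$ entry is $\sigma_m(\text{key of }(p,j))$ if the $m$th bit of $b_{p,j}$ equals $c$, and $0$ otherwise. The family $\mathcal G_J$ has one contract for each phase $p$, each possible history $h$ for that phase, and each choice of one slot $s_j$ at every level. Its payoff is
\begin{equation}\label{eq:payoff}
f(o)=\mathbf 1[h=h_p(o)]\ \sum_j 8^{-j}\,\z_{p,j}(o)[s_j].
\end{equation}

Applying $\phi^*$ removes the keys. In each phase, the strings at all $J$ levels can then be fitted to the coins independently. For the underlying contracts this is not possible. The string $b_{p,j}$ must be fitted to the key as well as to the coins, and later contracts must name this string in order to pay anything. Since different keys give nearly orthogonal signs, a good fit commits the outcome to one of a short list of keys. The lower-level strings of the following phases are part of that key, so they can no longer be fitted to anything. The next proposition makes this precise.

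\begin{proposition}\label{prop:main}
We have $W(\mathcal G_J)=O(J)$. The family $\phi^*\circ\mathcal G_J$ has a plan of length $T_J=J^2 64^{2J}$, with all order sizes equal to $1/\sqrt{T_J}$, whose value is at least $J^2/6$.
\end{proposition}

Theorem~\ref{thm:lower} follows from this and Lemma~\ref{lem:width}, after a small perturbation that reduces the dimension to $2^{O(J)}$. The function $\phi^*$ is not a standard option. If only calls are added, our results place the worst-case factor between $\log K$ and $\log^2K$, and we do not determine it.

\subsection{Sequential Contraction via Market-Making}

To pass to online learning, regard outcomes as hypotheses and contracts as instances. The unnormalized \emph{sequential Rademacher complexity}~\cite{RST} is
\[
\Rad_T(\F)=\sup_{f_1,\dots,f_T\text{ predictable}}\ \E\sup_{o\in\Out}\sum_{t=1}^T\eps_tf_t(o).
\]
Up to a factor of $\sqrt T$, this is the best value of a plan with $T$ equal orders. Replacing the optimal market maker in Lemma~\ref{lem:codes} by one designed for exactly $T$ trades gives the following.

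\begin{theorem}\label{thm:contraction}
For every $\F$ and every $T\ge1$,
\[
\Rad_T(\Der(\F))\le6(\log_2T+7)\,\Rad_T(\F).
\]
For every sufficiently large $T$ there is a finite family $\F$ with $\Rad_T(\phi^*\circ\F)\ge\Omega(\log T)\cdot\Rad_T(\F)>0$.
\end{theorem}

The upper bound allows a different Lipschitz function to be chosen adaptively in each round. The lower bound uses the same function in every round and for every $T$.

\newpage

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}

We use two standard facts about coins. First, a sum of $n$ coins has expected absolute value at least $\sqrt{n/2}$. Second, if $\Out$ is finite and $d_t(o)$ is predictable with $\sum_td_t(o)^2\le v$ for each $o$, then
\begin{equation}\label{eq:max}
\E\max_{o}\sum_t\eps_td_t(o)\le\sqrt{2v\ln|\Out|}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:dual}}

Let $V=\sup\E\sum_t\delta_t^2$. Given a revelation and a market maker of depth $1$, buy $\eps_t\delta_t$ shares of $f_t$ in round $t$. Given $\eps_{<t}$, the expected cost of this order is half of a spread, so it is at most $\delta_t^2/2$. Its expected payoff is $\delta_t^2$. Hence the worst-case loss is at least $V/2$.

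Conversely, suppose that $V<\infty$ and define $C$ by~\eqref{eq:opt}. It is a finite supremum of affine functions of the payoff of $\q$, so it is convex. The definition also gives $C(\q+\rb)\ge C(\q)+\inf_o\rb(o)$. Revelations with a constant outcome show that $C(\q)\ge\q(o)$ for all $o$. Since $C(\mathbf0)=V/2$, the loss is at most $V/2$.

To check the depth, take one revelation for $\q+r\eb_f$ and one for $\q-r\eb_f$, padded to the same length with coins that are ignored. Form a new revelation with $f_1=f$ whose first coin selects between them. The average of the two original objective values is
\[
\E\Big[\q(o)+\frac12\sum_{t\ge2}\delta_t^2\Big]+r\delta_1\le C(\q)-\frac{\delta_1^2}2+r\delta_1\le C(\q)+\frac{r^2}2.
\]
Taking suprema over the two revelations shows that the spread is at most $r^2$. \qed

\subsection{Proof of Lemma~\ref{lem:width}}

Write $W=W(\F)$. A plan together with any choice of $o(\eps)$ defines a revelation, and
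\[
\E\sum_ta_t\eps_tf_t(o)=\E\sum_ta_t\delta_t\le\Big(\E\sum_t\delta_t^2\Big)^{1/2}.
\]
This gives $W\le\sqrt{2\Lambda(\F)}$.

For the other inequality, plans of length one show that $D/2\le W$. So we may assume that $0<W<\infty$, and every revelation has $|\delta_t|\le W$. Fix a revelation and put
\[
v=\E\sum_t\delta_t^2=\E\sum_t\delta_t\eps_tf_t(o).
\]
Divide the rounds into consecutive blocks, starting a new block whenever the sum of $\delta_t^2$ in the current one would exceed $16W^2$. This division is predictable. Every block but the last has a sum above $15W^2$, so the expected number of blocks is at most $1+v/(15W^2)$.

Conditionally on the coins before it, each block is $4W$ times a plan, so it contributes at most $4W^2$ in expectation. Thus $v\le4W^2+4v/15$, which implies $v\le6W^2$. \qed

\subsection{Proof of Lemma~\ref{lem:chain}}

For each $j$ take a code of finite cost $c_j$ at resolution $\kappa_j$, with forecasts $x_t^j$, and put $Z_j=\E\sum_ta_t\eps_t\phi_t(x_t^j)$.

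Run the codes $j-1$ and $j$ independently given $\eps$. Compare their joint law with the \emph{reference law} in which, round by round, both symbols are drawn from the receivers' laws and then $\eps_t$ is a fresh fair coin. The likelihood ratio is the product, over both codes and all rounds, of $d\mu_t/d\nu_t$. So the relative entropy of the joint law is the sum of the $\KL$ terms in $c_{j-1}$ and $c_j$.

Let $d_t=a_t(\phi_t(x_t^j)-\phi_t(x_t^{j-1}))$ and $\lambda=\kappa_{j-1}/2$. Under the reference law, $d_t$ is determined before $\eps_t$ is tossed, so $\exp\sum_t(\lambda\eps_td_t-\psi(\lambda d_t))$ has expectation $1$. Also, $|\lambda d_t|$ is at most the larger of $\kappa_j|a_t(X_t-x_t^j)|$ and $\kappa_{j-1}|a_t(X_t-x_t^{j-1})|$. Therefore
\[
\psi(\lambda d_t)\le\psi\big(\kappa_ja_t(X_t-x_t^j)\big)+\psi\big(\kappa_{j-1}a_t(X_t-x_t^{j-1})\big).
\]
The Donsker--Varadhan inequality now gives $\lambda(Z_j-Z_{j-1})\le c_j+c_{j-1}$, that is,
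\[
Z_j-Z_{j-1}\le 4c_j/\kappa_j+2c_{j-1}/\kappa_{j-1}.
\]

Sum this over $-m<j\le m$, using codes arbitrarily close to optimal for $|j|<m$. At $j=-m$, use the code that sends nothing and forecasts $f_t(o_0)$ for a fixed outcome $o_0$. Then $Z_{-m}=0$, and $c_{-m}\le\kappa_{-m}^2D^2/2$ because $\psi(x)\le x^2/2$. At $j=m$, use the code that sends $y_1=o(\eps)$, with $\nu_1$ uniform on the range of $o(\cdot)$, and forecasts $X_t$. Then $Z_m$ is the quantity that we want to bound, and $c_m\le\min\{T,\ln|\Out|\}$. Both $c_{-m}/\kappa_{-m}$ and $c_m/\kappa_m$ tend to $0$ as $m\to\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:codes}}

Part (a) and the first bound in part (b) come from the two codes at the end of the previous proof. For the second bound in (b), the vectors $(f(o))_{f\in\F}$ span a space of dimension $K$ and lie in a ball of radius $D$ in the supremum norm. By the usual volume argument, they have a $1/\kappa$-net of size at most $(1+2\kappa D)^K$. Send a nearest net point in the first round, with $\nu_1$ uniform on the net, and forecast its payoffs. The $\psi$ terms sum to at most $1/2$.

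For part (c), put $w_t=\kappa a_t(X_t-x_t)$. Let $\nu_t$ be uniform on $\{\pm1\}$, and let $\mu_t(y)=e^{yw_t}/(2\cosh w_t)$. Then $\ln(\mu_t(y)/\nu_t(y))=yw_t-\psi(w_t)$. The cost of the code is therefore exactly $\E\sum_ty_tw_t$, which is at most $\kappa B$.

To obtain the forecasts, let $B=\sqrt{2\Lambda(\F)}$ and run the market of Theorem~\ref{thm:dual}. In round $t$, buy $y_tr_t$ shares of $f_t$, where $r_t=Ba_t$. If the state before this trade is $\q$, forecast the mid-quote
\[
x_t=\frac{C(\q+r_t\eb_{f_t})-C(\q-r_t\eb_{f_t})}{2r_t},
\]
or $0$ if $r_t=0$. The trade costs $y_tr_tx_t$ plus half of the spread. The loss bound thus gives
\[
B\sum_ta_ty_t(f_t(o)-x_t)\le\Lambda(\F)+\frac12\sum_tr_t^2\le B^2,
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

If $\Lambda(\F)=0$, then every contract is constant, so assume that $0<\Lambda(\F)<\infty$. Put $B=\sqrt{2\Lambda(\F)}$ and $\kappa_j=2^j/B$, and recall that $D\le2B$. A plan for $\Der(\F)$ is a plan for $\F$ together with predictable functions $\phi_t$. For any choice of $o(\eps)$, Lemma~\ref{lem:codes} gives
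\[
\Psi(\kappa_j)\le\min\{2\cdot4^j,\,2^j\}\ \text{ for all }j,\qquad \Psi(\kappa_j)\le(m+1)(j+3)\ \text{ for }j\ge0.
\]
In the sum of Lemma~\ref{lem:chain}, the terms with $j<0$ total $O(B)$. So do the terms with $j>2\log_2(m+2)$, for which $m+1\le2^{j/2}$. Each remaining term is at most $B$. Hence $W(\Der(\F))=O(B\log(m+2))$, and Lemma~\ref{lem:width} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:events}}

For the lower bound, let the coins choose the answers in a complete decision tree of depth $d$, or of arbitrarily large depth if $d=\infty$. Then $|\delta_t|=1/2$ in every round.

For the upper bound, the case $d=0$ is trivial, so let $1\le d<\infty$ and $\kappa^2\ge d$. The receiver runs Littlestone's algorithm. It maintains a set $S$ of outcomes, initially $\Out$. Of the two parts into which $f_t$ splits $S$, at least one is empty or has smaller Littlestone dimension than $S$, and the receiver guesses the answer belonging to the other part. If $y_t=0$, it forecasts its guess and keeps $S$. If $y_t=1$, it forecasts the opposite answer and restricts $S$ to that answer.

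When the guess is right, the sender sends $0$. When it is wrong, the sender sends $1$ with probability $\pi_t=\min\{1,\kappa^2a_t^2\}$. The true outcome stays in $S$, so at most $d$ ones are sent. Hence the sum of $\pi_t$ over wrong guesses has expectation at most $d$. A forecast can be wrong only if the guess is wrong and $\pi_t<1$, in which case $\psi(\kappa a_t)\le\pi_t/2$. So the $\psi$ terms contribute at most $d/2$.

Let $\nu_t$ give the symbol $1$ probability $\eta_t=\frac12\min\{1,da_t^2\}$. Then $\KL(\mu_t\|\nu_t)$ is at most $2\eta_t$ when the guess is right, and at most $2\eta_t+\pi_t\ln(2\kappa^2/d)$ when it is wrong. In total,
\[
\Psi(\kappa)\le d\ln(2\kappa^2/d)+3d/2.
\]
Apply Lemma~\ref{lem:chain} with $\kappa_0=\sqrt d$ and each $\phi_t$ the identity, using this bound for $j\ge0$ and Lemma~\ref{lem:codes}(a) for $j<0$. We get $W(\F)=O(\sqrt d)$, and Lemma~\ref{lem:width} applies. \qed

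\subsection{Proof of Theorem~\ref{thm:sphere}}

The lower bound was proved in the text. For the upper bound, fix a plan with baskets $\rb_t$ and an outcome $\ub(\eps)$. The sender draws $y_t$ from $N(\kappa a_t\rb_t\cdot\ub,1)$. The receiver performs Bayesian linear regression with the prior $N(0,sI)$ on $\ub$, treating the $a_t$ and $\rb_t$ as fixed. Its predictive law is $\nu_t=N(m_t,v_t)$ with $v_t\ge1$, and its forecast is the posterior mean of $\rb_t\cdot\ub$ after seeing $y_t$.

Put $\Delta_t=\kappa a_tX_t-m_t$ and $w_t=1-1/v_t$. Since $\kappa a_tx_t=m_t+w_t(y_t-m_t)$, the second moment of $\kappa a_t(X_t-x_t)$ given $\eps$ and $y_{<t}$ is $\Delta_t^2/v_t^2+w_t^2$. On the other hand,
\[
\KL(\mu_t\|\nu_t)=\frac12\Big(\frac{\Delta_t^2}{v_t}-\ln(1-w_t)-w_t\Big)\ge\frac14\Big(\frac{\Delta_t^2}{v_t^2}+w_t^2\Big).
\]
So the cost of the code is at most three times the sum of its $\KL$ terms.

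Condition on $\eps$. Let $G$ be the matrix with rows $\kappa a_t\rb_t^\top$, and let $\lambda_i$ be the eigenvalues of $\sum_ta_t^2\rb_t\rb_t^\top$, which sum to at most $1$. By the chain rule, the expected sum of the $\KL$ terms is
\[
\KL\big(N(G\ub,I)\,\|\,N(0,I+sGG^\top)\big)=\frac12\ub^\top G^\top(I+sGG^\top)^{-1}G\ub+\frac12\sum_i\chi(s\kappa^2\lambda_i),
\]
where $\chi(x)=\ln(1+x)-x/(1+x)$. The first term is at most $1/(2s)$. Taking $s=\theta/\kappa$ gives
\[
\frac{\Psi(\kappa)}\kappa\le\frac3{2\theta}+\frac32\,\E\sum_i\frac{\chi(\theta\kappa\lambda_i)}{\kappa}.
\]

Now set $\kappa_j=2^j$. As in the proof of Theorem~\ref{thm:upper}, all but $O(\log K)$ of the terms in Lemma~\ref{lem:chain} total $O(1)$. Since $\chi(x)\le\min\{x^2,\sqrt x\}$, we have $\sum_j2^{-j}\chi(2^jc)\le6c$ for every $c\ge0$. The remaining terms therefore total $O(\theta^{-1}\log K+\theta)$. With $\theta=\sqrt{\ln K}$ we get $W(\Der(\F_K))=O(\sqrt{\log K})$, and Lemma~\ref{lem:width} applies. \qed

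\subsection{Proof of Lemma~\ref{lem:ecc}}

Let $A$ be a uniformly random $n\times n$ matrix over $\mathbb F_2$, and put $\sigma_m(k)=(-1)^{(Ak)_m}$. Then $\sigma(k)\cdot\sigma(k')$ depends only on $k+k'$, and it is a sum of $n$ fair coins when $k\neq k'$. There are $2^{\ell-1}$ differences whose last nonzero position is $\ell$. By Hoeffding's inequality, each violates the bound $2\sqrt{\ell n}$ with probability at most $2e^{-2\ell}$. The total probability of a violation is at most $\sum_{\ell\ge1}(2/e^2)^\ell<1$. \qed

\subsection{Proof of Proposition~\ref{prop:main}}

\paragraph{The plan for the derivatives.}
Let $N=n_{2J}$, and spend $N$ rounds on each phase in order. In the $m$th round of a phase, use the slot $(\lceil mn_j/N\rceil,1)$ at level $j$. Each bit of $b_{p,j}$ is then used in $N/n_j$ rounds. At the end of the phase, set that bit to $1$ exactly when the coins of these rounds have a positive sum. Later phases use the strings so defined as their history $h$, which makes the plan predictable.

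Under the resulting outcome, and with unit orders, each bit at level $j$ contributes at least
\[
\frac12\,8^{-j}\cdot\frac12\sqrt{\frac N{2n_j}}=\frac{\sqrt N}{4\sqrt2\,n_j}
\]
in expectation. Summing over all bits and dividing by $\sqrt{PN}$ gives a value of at least $J\sqrt P/(4\sqrt2)\ge J^2/6$.

\medskip

The rest of the proof bounds the value of an arbitrary plan for $\mathcal G_J$. Put $H=64^{3J}$ and $L=5\ln H\le63J$. An outcome has at most $H$ bits, every payoff lies in $[-1,1]$, and
\begin{equation}\label{eq:small}
(1+L)/n_j\le4^{-J}\quad\text{at every level }j.
\end{equation}

\paragraph{Step 1: Discarding rarely used histories.}
A \emph{node} is a pair $u=(p,h)$ of a phase and a history. Each round visits the node of its contract, with weight $a_t^2$. Let $v_u$ be the total weight of all visits to $u$. Call a round \emph{early} if the weight of the visits to its node so far, including this one, is at most $1/H$, and \emph{late} otherwise. This is predictable. A node \emph{opens} at its first late round. At most $H$ nodes open, and each of them has $v_u\in[1/H,1]$.

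Under a fixed outcome $o$, only visits to the $P$ nodes $u_p=(p,h_p(o))$ pay anything. Their early visits have total weight at most $P/H$. By~\eqref{eq:max}, the early rounds contribute at most $\sqrt{2P}=O(J)$ to the value.

Let $\Q_{u,j}(\tau)$ be the sum of $a_t\eps_t\eb_{s_j(t)}$ over the late visits $t<\tau$ to $u$, where $s_j(t)$ is the level-$j$ slot used in round $t$. Let $\Q_{u,j}$ be its final value. Define the \emph{yield} of a cell under $o$ by
\[
\gamma_{p,j}=\frac{\max\{0,\ \Q_{u_p,j}\cdot\z_{p,j}(o)\}}{\sqrt{n_jv_{u_p}}},
\]
with $\gamma_{p,j}=0$ if $u_p$ never opens. Since $8^{-j}=n_j^{-1/2}$ and $\sum_pv_{u_p}\le1$, the payout of the late rounds under $o$ is at most
\begin{equation}\label{eq:late}
\sum_p\sqrt{v_{u_p}}\sum_j\gamma_{p,j}\le\Big(\sum_p\Big(\sum_j\gamma_{p,j}\Big)^2\Big)^{1/2}.
\end{equation}

\paragraph{Step 2: A good event.}
A \emph{test} consists of a predictable set $S$ of rounds and predictable numbers $d_t^\theta\in[-1,1]$, indexed by a fixed finite set $\Theta$. For each $\lambda$, the average over $\theta\in\Theta$ of
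\[
\exp\sum_{t\in S,\,t<\tau}\big(\lambda a_t\eps_td_t^\theta-\lambda^2a_t^2/2\big)
\]
is a nonnegative supermartingale in $\tau$ that starts at $1$. By Ville's maximal inequality, except with probability $2He^{-L}$, it stays below $e^L$ for all $\tau$ and all $\lambda\in\{1,\dots,2H\}$.

Suppose that it does. Let $\pi$ be any law on $\Theta$ whose relative entropy from the uniform law is at most $I\le H$, and let $v\in[1/H,1]$ be any upper bound on the weight of $S$. The Donsker--Varadhan inequality with $\lambda=\lceil\sqrt{(I+L)/v}\,\rceil$ gives, for all $\tau$,
\begin{equation}\label{eq:test}
\E_{\theta\sim\pi}\sum_{t\in S,\,t<\tau}a_t\eps_td_t^\theta\le\frac{I+L}\lambda+\frac{\lambda v}2\le2\sqrt{v(I+L)}.
\end{equation}

To describe our tests, suppose that $u'=(p',h')$ opens in round $\tau'$. Let $(p,j)$ be a cell with $p<p'$, and let $u$ be the node of phase $p$ obtained by truncating $h'$. The history $h'$ specifies $b_{p,j}$ and the part of its key that lies in phases before $p'$. Call the completions of this key \emph{candidates}, and let $M$ be their number, which depends only on $p$, $p'$, and $j$. Each candidate $k$ determines a value $\z(k)$ of $\z_{p,j}$. Rank the candidates in decreasing order of $\Q_{u,j}(\tau')\cdot\z(k)$, breaking ties lexicographically, and call the first $\min\{n_j,M\}$ of them the \emph{short list}. All of this is determined by $\eps_{<\tau'}$.

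If a cell $(p',i)$ satisfies~\eqref{eq:key}, then each candidate $k$ also determines a value $\z'(k)$ of $\z_{p',i}$. Indeed, $k$ contains $b_{p',i}$. It also contains every string $b_{p'',i'}$ in the key of $(p',i)$, because
\[
p''\le p+2^{j-i}+2^{i-i'}\le p+2^{j-i'}.
\]

We apply~\eqref{eq:test} in three ways.
\begin{enumerate}
\item[(i)] For every node $u$ that opens, every $j$ and $\tau$, and every vector $\z$ with entries in $[-1,1]$,
\[
\Q_{u,j}(\tau)\cdot\z\le2\sqrt{v_u(\|\z\|^2+L)}.
\]
Here $S$ is the set of late visits to $u$, $\Theta$ is the set of sign vectors on the slots, and $d_t^\theta=\theta[s_j(t)]$. We take $\pi$ to be the product law with mean $\z$, whose relative entropy is at most $\|\z\|^2$.

\item[(ii)] For $u'$, $(p,j)$, and $u$ as above, if $u$ opens at any time, then every candidate $k$ satisfies
\[
(\Q_{u,j}-\Q_{u,j}(\tau'))\cdot\z(k)\le2\sqrt{v_u(\ln M+L)}.
\]
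Here $S$ is the set of late visits to $u$ from round $\tau'$ on, $\Theta$ indexes the candidates, and $\pi$ is a point mass.

\item[(iii)] For $u'$ and $(p,j)$ as above, if $(p',i)$ satisfies~\eqref{eq:key}, then every $k$ on the short list satisfies
\[
\Q_{u',i}\cdot\z'(k)\le2\sqrt{v_{u'}L}.
\]
Here $S$ is the set of late visits to $u'$, and there is one test with $|\Theta|=1$ for each rank.
\end{enumerate}
We name the node $u$ in (i), and the node $u'$ in (ii) and (iii), by its position in the order of opening. A test is then specified by its type, this position, two phases, two levels, and a rank. Its set $S$ is empty if these data do not describe a situation that occurs. There are at most $3HP^2J^2n_{2J}\le H^2$ tests, so (i)--(iii) all hold except with probability $2H^3e^{-L}\le1/H$. Call this the \emph{good event}.

On any event, the late payout under any outcome is at most
\[
\sum_{p,j}\|\Q_{u_p,j}\|\le\Big(PJ\sum_{u,j}\|\Q_{u,j}\|^2\Big)^{1/2}.
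\]
The right-hand side has second moment at most $PJ^2$, since $\E\sum_u\|\Q_{u,j}\|^2\le1$ for each $j$. By Cauchy--Schwarz, the complement of the good event contributes at most $\sqrt{PJ^2/H}\le J$ to the value. It remains to show that on the good event, \eqref{eq:late} is $O(J)$ for every outcome. Fix such coins and an outcome.

\paragraph{Step 3: Cells of high yield exclude one another.}
For $g\in\{1,\dots,J\}$, let $Y_g$ be the set of cells with $\gamma_{p,j}>7\cdot2^{-g}$. We claim that no two cells $(p,j),(p',i)\in Y_g$ satisfy
\begin{equation}\label{eq:conflict}
2^g<p'-p\le2^{j-i}.
\end{equation}
Suppose that two do. Then $u=u_p$ and $u'=u_{p'}$ both open, and $(p',i)$ satisfies~\eqref{eq:key}. The true key $k$ of $(p,j)$ is a candidate. If it were on the short list, then (iii) and~\eqref{eq:small} would give $\gamma_{p',i}\le2\cdot2^{-J}$, which is impossible for a cell of $Y_g$. So the short list consists of $n_j$ candidates, all ranked above $k$.

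The strings of the key at levels $j-g$ and above lie in phases up to $p+2^g<p'$, so all candidates agree on them. By~\eqref{eq:length}, the candidates differ only in their first $16^{-g}n_j$ positions. Thus $\ln M\le16^{-g}n_j$. Since the candidates share the string $b_{p,j}$, Lemma~\ref{lem:ecc} gives
\[
\z(k_1)\cdot\z(k_2)=\sigma(k_1)\cdot\sigma(k_2)\le2\cdot4^{-g}n_j
\]
for distinct candidates $k_1,k_2$, while $\|\z(k_1)\|^2=n_j$.

Let $\bar\z$ be the average of $\z(\cdot)$ over the short list. As in the Johnson bound for list decoding, we have $\|\bar\z\|^2\le1+2\cdot4^{-g}n_j$. By the ranking, $\Q_{u,j}(\tau')\cdot\z(k)\le\Q_{u,j}(\tau')\cdot\bar\z$. Applying (i) to $\bar\z$ and (ii) to $k$, and using~\eqref{eq:small}, we find
\[
\gamma_{p,j}\le2\sqrt{2\cdot4^{-g}+4^{-J}}+2\sqrt{16^{-g}+4^{-J}}\le(2\sqrt3+2\sqrt2)\,2^{-g}<7\cdot2^{-g}.
\]
This contradicts $(p,j)\in Y_g$ and proves the claim.

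\paragraph{Step 4: Counting.}
Let $N_g(p)$ be the number of cells of $Y_g$ in phase $p$. Consider the phases in one residue class modulo $2^g+1$, any two of which are more than $2^g$ apart. For an integer $x\ge1$, let $p_1<\dots<p_m$ be the phases in this class with $N_g(p)>x$, and let $i_s$ be the lowest level of a cell of $Y_g$ in phase $p_s$.

Phase $p_s$ also has a cell of $Y_g$ at level $i_s+x$ or higher. Since~\eqref{eq:conflict} fails, we have $p_{s+1}-p_s>2^{i_s+x-i_{s+1}}$. If $m\ge2$, then taking logarithms, summing over $s$, and using concavity gives
\[
J>i_m-i_1>(m-1)\Big(x-\log_2\frac P{m-1}\Big).
\]
Either the logarithm is at least $x/2$, or $(m-1)x/2<J$. In all cases $m\le1+2^{-x/2}P+2J/x$. The sum of $N_g(p)^2$ over the class is therefore at most
\[
P+\sum_{x=1}^{J}(2x+1)\big(1+2^{-x/2}P+2J/x\big)=O(J^2).
\]
Adding the classes gives $\sum_pN_g(p)^2=O(2^gJ^2)$.

Finally, (i) and~\eqref{eq:small} show that every yield is at most $3$. Hence
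\[
\gamma_{p,j}\le7\cdot2^{-J}+\sum_{g=1}^J14\cdot2^{-g}\,\mathbf1[(p,j)\in Y_g].
\]
By the triangle inequality, the right-hand side of~\eqref{eq:late} is at most
\[
7J2^{-J}\sqrt P+\sum_{g=1}^J14\cdot2^{-g}\cdot O(2^{g/2}J)=O(J).
\]
This proves that $W(\mathcal G_J)=O(J)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Keep $H=64^{3J}$, and apply Lemma~\ref{lem:ecc} with $n=4H^2$. Each history has at most $H$ bits, and we pad it with zeros to length $n$. Let $\F$ be obtained from $\mathcal G_J$ by replacing the indicator in~\eqref{eq:payoff} with $\sigma(h)\cdot\sigma(h_p(o))/n$. This equals $1$ when $h=h_p(o)$ and has absolute value at most $H^{-1/2}$ otherwise.

Every payoff thus changes by at most $H^{-1/2}$, both before and after $\phi^*$ is applied. By~\eqref{eq:max}, the value of any plan changes by at most $\sqrt2$. So $W(\F)=O(J)$ and $W(\phi^*\circ\F)\ge J^2/6-\sqrt2$. For large $J$, Lemma~\ref{lem:width} gives $\Lambda(\phi^*\circ\F)\ge\Omega(J^2)\Lambda(\F)$, and $\Lambda(\F)>0$ because the contracts are not all constant.

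The family $\F$ lies in the span of the functions $o\mapsto\sigma_m(h_p(o))\,\z_{p,j}(o)[s]$. There are at most $n\cdot2H=8H^3\le2^{57J}$ of these. It suffices to take $J=\lfloor(\log_2K)/57\rfloor$. \qed

\subsection{Proof of Theorem~\ref{thm:contraction}}

We obtain forecasts by backward induction, in the manner of Cover~\cite{Cover}. Define
\[
U_T(\q)=\sup_o\q(o),\qquad U_{t-1}(\q)=\sup_{f\in\F}\frac{U_t(\q+\eb_f)+U_t(\q-\eb_f)}2,
\]
so that $U_0(\mathbf0)=\Rad_T(\F)$. In the state $\q=\sum_{s<t}y_s\eb_{f_s}$, forecast
\[
x_t=\frac{U_t(\q+\eb_{f_t})-U_t(\q-\eb_{f_t})}2.
\]
Then $U_t(\q+y_t\eb_{f_t})-y_tx_t\le U_{t-1}(\q)$ for either sign $y_t$. Summing over $t$ gives $\sum_ty_t(f_t(o)-x_t)\le\Rad_T(\F)$ for every $o$.

So for plans with $a_t=1/\sqrt T$, Lemma~\ref{lem:codes}(c) holds with $B=\Rad_T(\F)/\sqrt T$. Repeating a single contract shows that $D\le2\sqrt2B$. In particular, we may assume that $B>0$. With $\kappa_j=2^j/B$, Lemma~\ref{lem:codes} gives $\Psi(\kappa_j)\le\min\{4^{j+1},2^j,T\}$. Therefore
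\[
\sum_j\Psi(\kappa_j)/\kappa_j\le B\big(4+(\log_2T+1)+2\big),
\]
and Lemma~\ref{lem:chain} gives the upper bound.

For the lower bound, let $J$ be the largest integer with $T_J\le T$. Then $J=\Theta(\log T)$ and $T=O(T_J)$. By Jensen's inequality, $\Rad_T$ is nondecreasing in $T$. Proposition~\ref{prop:main} now gives
\[
\Rad_T(\phi^*\circ\mathcal G_J)\ge J^2\sqrt{T_J}/6=\Omega(J^2\sqrt T),
\]
while $0<\Rad_T(\mathcal G_J)\le W(\mathcal G_J)\sqrt T=O(J\sqrt T)$. \qed

\end{document}
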